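# A Short Proof of the Neighbor Recovery Rates of Two-Step Reweighted L1-Minimization for Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wu, Huang, Yang and Liu stated three probability bounds on the numbers of correct and incorrect neighbors found by two-step reweighted $\ell_1$-minimization. This paper derives all three from one fact: the residual of a LASSO fitted on part of the data is independent of the remaining data. Anti-concentration of the resulting inner products gives many discoveries, and concentration gives few false ones. The only results quoted are two standard singular value bounds. The proof also accounts for the dependence of the weights and the regularization parameter on the data, which the original argument omits. The original statement leaves its constants unspecified. We give the exponent explicitly and show by example that it cannot be a numerical constant.

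*Index Terms*—Sparse subspace clustering, neighbor recovery, weighted LASSO, semi-random model, anti-concentration.

## I. INTRODUCTION

### A. Overview

Let $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$ be noisy samples from a union of subspaces. Sparse subspace clustering (SSC) [2] finds neighbors of each sample by regressing it on the others. It suffices to treat $\mathbf y=\mathbf y_N$, with $\mathbf Y=[\mathbf y_1\cdots\mathbf y_{N-1}]$. At noise level $\sigma$, the algorithm of Wu, Huang, Yang and Liu [1] computes

$$\tilde{\mathbf c}=\arg\min\|\mathbf c\|_1\ \text{ subject to }\ \|\mathbf y-\mathbf{Yc}\|\le2\sigma,\tag{1.1}$$

$$\lambda=f(\|\tilde{\mathbf c}\|_1),\qquad w_j=\frac{\varepsilon}{|\tilde c_j|+\varepsilon},\tag{1.2}$$

$$\mathbf c^*=\arg\min\ \tfrac12\|\mathbf y-\mathbf{Yc}\|^2+\lambda\sum_jw_j|c_j|.\tag{1.3}$$

Here $\varepsilon>0$, $f$ is a positive Borel function on $(0,\infty)$, and $\|\cdot\|$ is the Euclidean or operator norm. If (1.1) is infeasible or returns zero, we set $\tilde{\mathbf c}=\mathbf c^*=\mathbf 0$. An index $j$ with $c_j^*\ne0$ is a *discovery*. It is *true* if $\mathbf y_j$ belongs to the cluster of $\mathbf y$, and *false* otherwise.

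### B. Research Motivation

The main result of [1], Theorem 3.2, controls the numbers of true and false discoveries. Its proof splits $\mathbb R^n$ into $3^{N-1}$ polyhedra, parametrizes each, and estimates the Gaussian integrals by induction. It then adapts several lemmas of [3]. Seven appendices supply the details.

That argument treats $\lambda$ and the weights as fixed numbers, although (1.2) computes them from the data. It also ends by taking $n$ to be large, without a corresponding hypothesis. We seek a short proof that needs neither step.

### C. Paper Contribution

*I. A Short Proof:* One optimality test yields both halves of the theorem. The product of error functions becomes a product of probabilities of independent events. For false discoveries, one residual estimate serves both steps of the algorithm, and one moment generating function bounds all inner products. We obtain no false discoveries at all with the stated probability, so the number of allowed false discoveries needs no separate treatment.

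*II. The Scope of the Statement:* We prove the theorem for the algorithm (1.1)–(1.3), for every $\varepsilon$, without adding a hypothesis. Since the weights are random, the product of error functions is averaged. The exponent $\alpha_1$ depends on $\sigma$ and the subspace dimension. Two stronger readings of [1], with numerical exponents or with arbitrary fixed weights, are false, as the appendix shows.

### D. Connection to Existing Works

The unweighted two-step method is due to Soltanolkotabi, Elhamifar and Candès [3], and reweighting to Candès, Wakin and Boyd [4]. Solving a restricted problem and testing the omitted columns is the primal-dual witness method. Wainwright [5] and Dossal et al. [6] combine it with the independence of those columns.

Rotational invariance of the restricted residual was used for SSC in [3], [7] and [8]. From [3] we also take the splitting of the residual along the subspace and its complement, and the bound of order $\sqrt d$ on the value of the first step. For a constrained program like (1.1), [9] shows that the incorrect coefficients are small, whereas we need them to vanish. Exact selection probabilities for a fixed design appear in [10], and [11] studies recovery rates for a greedy method. We know of no earlier simplification of the proof in [1].

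Section II gives the optimality test. Section III states and discusses the results, Section IV proves them, and Section V concludes. The appendix contains only counterexamples and is not used in the proofs.

## II. RESTRICTED LASSO AND ITS RESIDUAL

As in [1, Section II-D], we take $n>N$. Under the noise model below, the samples are then almost surely linearly independent. In particular, the distance $q$ from $\mathbf y$ to the range of $\mathbf Y$ is positive.

For penalties $\mathbf p\in[0,\infty)^{N-1}$ and an index set $\mathcal J$, let $\mathbf c^{\mathcal J}(\mathbf p)$ minimize

$$\tfrac12\|\mathbf y-\mathbf{Yc}\|^2+\sum_jp_j|c_j|\tag{2.1}$$

over vectors supported in $\mathcal J$. Its residual is $\mathbf r^{\mathcal J}(\mathbf p)=\mathbf y-\mathbf Y\mathbf c^{\mathcal J}(\mathbf p)$. By strong convexity, the minimizer is unique and continuous in $\mathbf p$. We omit $\mathcal J$ when it contains all indexes, so that $\mathbf c^*=\mathbf c(\lambda\mathbf w)$.

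***Lemma 2.1:*** Write $\mathbf r=\mathbf r^{\mathcal J}(\mathbf p)$.

(a) The vector $\mathbf c(\mathbf p)$ is supported in $\mathcal J$, and so equals $\mathbf c^{\mathcal J}(\mathbf p)$, if and only if $|\mathbf y_j^T\mathbf r|\le p_j$ for all $j\notin\mathcal J$.

(b) We have $|\mathbf y_j^T\mathbf r|\le p_j$ for $j\in\mathcal J$, and $\|\mathbf r\|^2\le\mathbf y^T\mathbf r$.

(c) If $\|\mathbf r^{\mathcal J}(\mathbf 0)\|<2\sigma<\|\mathbf y\|$, exactly one $\mu>0$ satisfies $\|\mathbf r^{\mathcal J}(\mu\mathbf 1)\|=2\sigma$. Moreover, $\mathbf c^{\mathcal J}(\mu\mathbf 1)$ is the unique solution of (1.1) restricted to vectors supported in $\mathcal J$.

*[Proof]:* The necessary and sufficient optimality conditions for (2.1) are

$$|\mathbf y_j^T\mathbf r|\le p_j,\qquad c_j\,\mathbf y_j^T\mathbf r=p_j|c_j|\qquad(j\in\mathcal J).\tag{2.2}$$

They give (a), and they give (b) because $\mathbf y^T\mathbf r=\|\mathbf r\|^2+\sum_jp_j|c_j|$.

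In (c), $\mu$ exists by continuity, since the minimizer is zero for large $\mu$. Any other feasible vector has a larger value of (2.1) and no larger quadratic term, hence a larger $\ell_1$-norm. The solution is nonzero, so (2.2) determines $\mu$. □

## III. THEORETICAL RESULTS

### A. Recovery Rate Analysis

Fix subspaces $\mathcal S_1,\dots,\mathcal S_L$ with dimensions $d_k$ and orthonormal bases $\mathbf U_k$. Write $\mathbf y_i=\mathbf x_i+\mathbf e_i$, where all signal and noise vectors are independent. The hypotheses are those of [1].

*Assumption 1:* Each $\mathbf x_i$ is uniform on the unit sphere of its subspace. □

*Assumption 2:* Each $\mathbf e_i$ has law $\mathcal N(\mathbf 0,(\sigma^2/n)\mathbf I)$, with $\sigma>0$. □

*Assumption 3:* For all $k\ne l$,

$$\mathit{aff}(k,l)\triangleq\frac{\|\mathbf U_k^T\mathbf U_l\|_F}{\sqrt{\min(d_k,d_l)}}\le\frac K{\log N}-\sigma\sqrt{\frac{d_l}{n\log N}}.\qquad\square$$

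*Assumption 4:* Cluster $k$ contains at least $\rho^*d_k$ points. □

The first result bounds the probability that a given group of points is missed.

***Proposition 3.1:*** For deterministic $\mathbf p$, $\mathcal J$ and $h>0$,

$$\Pr\big(\operatorname{supp}\mathbf c(\mathbf p)\subset\mathcal J,\ q\ge h\big)\le\prod_{j\notin\mathcal J}\operatorname{erf}\Big(\frac{\sqrt n\,p_j}{\sqrt2\,\sigma h}\Big).\tag{3.1}$$

*[Proof]:* See Section IV-A. □

Let $\mathcal S$ be the subspace of $\mathbf x_N$ and $d$ its dimension. Let $\mathcal C=\{t_1,\dots,t_m\}$ index the other points of its cluster, and let $f_1,\dots,f_{N-1-m}$ be the remaining indexes. Sort both lists by increasing weight. Write $\mathcal T$ and $\mathcal F$ for the sets of true and false discoveries. For $1\le k_t\le m+1$ and $0\le k_f\le N-1-m$, put

$$\mathcal I_{k_t,k_f}=\{t_i:i\ge k_t\}\cup\{f_i:i>k_f\}.$$

***Theorem 3.2:*** Suppose Assumptions 1–4 hold with $K=1/160$ and a sufficiently large numerical $\rho^*$. Let $\sigma\le1/4$ and $f(t)\ge0.707\sigma/t$. Define

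$$\alpha_1=\frac{\sigma^2}{2048\,d},\qquad\delta=2Ne^{-\alpha_1n}+e^{-\sqrt{md}}+5N^{-3}.$$

There is $\gamma>0$, depending on the data model and $f$ but not on $\varepsilon,k_t,k_f$, such that the algorithm (1.1)–(1.3) satisfies the following.

*(a) (Many discoveries)*

$$\Pr(|\mathcal T|<k_t,\ |\mathcal F|\le k_f)\le2\,\mathbb E\prod_{j\in\mathcal I_{k_t,k_f}}\operatorname{erf}(\gamma w_j)+10^{-(N-1)}.\tag{3.2}$$

*(b) (Few false discoveries)*

$$\Pr(|\mathcal F|\le k_f)\ge\Pr(\mathcal F=\emptyset)\ge1-\delta.\tag{3.3}$$

*(c) (Many true discoveries and few false discoveries)*

$$\Pr(|\mathcal T|\ge k_t,\ |\mathcal F|\le k_f)\ge1-2\,\mathbb E\prod_{j\in\mathcal I_{k_t,k_f}}\operatorname{erf}(\gamma w_j)-\delta-10^{-(N-1)}.\tag{3.4}$$

Suppose instead that $\lambda>0$ and $w_j\in(0,1]$ are prescribed numbers. Then (a) holds without the expectation, with $\gamma$ depending on the model and $\lambda$ but not on the weights. Parts (b) and (c) hold provided $\lambda\ge\sigma^2/(2\sqrt d)$ and $w_{f_1}\ge1/4$.

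*[Proof]:* See Section IV-B. □

### B. Discussions

1. Part (a) is [1, (3.4)] with $C=2$ and $\gamma_j=\gamma$. In (b) and (c), [1] has in place of $\delta$ the quantity

$$\begin{aligned}\delta'={}&e^{-\alpha_0(n-d)(1-w_{t_1}^2/2)^2}+2Ne^{-\alpha_1n}+e^{-\sqrt{md}}\\&+N^{-2}+N^{-3}+8N^{1-4w_{f_{k_f+1}}}.\end{aligned}\tag{3.5}$$

   Weights are at most one, so $\delta\le\delta'$ for every $\alpha_0$, every $k_f$ and every realization of the weights.

2. The largeness of $n$ invoked in [1] can be quantified. If $n\ge4096\,d\log N/\sigma^2$, inequality (4.9) below gives $\Pr(\mathcal F\ne\emptyset)\le e^{-\sqrt{md}}+5N^{-3}$. The bounds with $\delta'$ then hold for all values of $\alpha_0$ and $\alpha_1$. Assumption 3 implies this condition on $n$ when $K\le\sigma^2/64$. In general, exponents that do not depend on $\varepsilon$ must depend on $\sigma$ (Appendix A). Dependence on $d$ is necessary already for prescribed unit weights (Appendix B).

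3. For prescribed weights and $k_f=0$, the condition $w_{f_1}\ge1/4$ loses nothing, because otherwise $\delta'>1$. Our condition on $\lambda$ is weaker than that of [1, Lemma 5.4]. For $k_f>0$, the bound $1-\delta'$ fails for some prescribed weights (Appendix C). Thus a proof for general $k_f$ has to use the rule (1.2).

4. Like the $\gamma_j$ of [1, (5.28)], our $\gamma$ depends on the model and may be large, so (a) is informative only for small weights. For prescribed weights, Proposition 3.1 also gives the explicit bound

$$\Pr(|\mathcal T|<k_t,\ |\mathcal F|\le k_f)\le\binom m{k_t-1}\binom{N-1-m}{k_f}\prod_{j\in\mathcal I_{k_t,k_f}}\operatorname{erf}\Big(\frac{\lambda\sqrt n\,w_j}{\sqrt2\,\sigma h}\Big)+\Pr(q<h).$$

   To see this, sum (3.1) over the sets $\mathcal J$ with $k_t-1$ indexes in $\mathcal C$ and $k_f$ outside it. By the sorting, the largest product is the one over $\mathcal I_{k_t,k_f}$.

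## IV. PROOFS

### A. Proof of Proposition 3.1

Let $\mathbf r=\mathbf r^{\mathcal J}(\mathbf p)$, so $\|\mathbf r\|\ge q$. By Lemma 2.1(a), the event in (3.1) implies that $\|\mathbf r\|\ge h$ and $|\mathbf y_j^T\mathbf r|\le p_j$ for all $j\notin\mathcal J$.

Condition on $\mathbf y$, on $(\mathbf y_j)_{j\in\mathcal J}$ and on all signal vectors. This fixes $\mathbf r$. The variables $\mathbf y_j^T\mathbf r$, $j\notin\mathcal J$, are now independent Gaussians of variance $\sigma^2\|\mathbf r\|^2/n$. A Gaussian of variance $s^2$ lies in $[-p,p]$ with probability at most $\operatorname{erf}(p/(\sqrt2s))$, whatever its mean. Multiplying these bounds gives (3.1). □

### B. Proof of Theorem 3.2

*Proof of Part (a):*

Let $\mathcal E=\{|\mathcal T|<k_t,\ |\mathcal F|\le k_f\}$. Let $\mathcal B_\eta$ be the event that some $j$ has $w_j<\eta$ and $c_j^*=0$. It suffices to find $\eta>0$, independent of $\varepsilon$ or of the prescribed weights, such that

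$$\Pr(\mathcal B_\eta)\le10^{-(N-1)}.\tag{4.1}$$

Indeed, on $\mathcal E\setminus\mathcal B_\eta$ every index of weight below $\eta$ is a discovery. At most $k_t-1$ of these lie in $\mathcal C$ and at most $k_f$ outside it, so none lies in $\mathcal I_{k_t,k_f}$. Put $\gamma=\sqrt{\log(2N)}/\eta$. Since $\operatorname{erf}(x)\ge1-e^{-x^2}$ for $x\ge0$, each factor in (3.2) is then at least $1-1/(2N)$. Therefore

$$1_{\mathcal E}\le2\prod_{j\in\mathcal I_{k_t,k_f}}\operatorname{erf}(\gamma w_j)+1_{\mathcal B_\eta},$$

and (3.2) follows by taking expectations.

*Prescribed weights.* Apply Proposition 3.1 with one index omitted at a time:

$$\Pr(\mathcal B_\eta)\le\Pr(q<h)+N\operatorname{erf}\Big(\frac{\lambda\sqrt n\,\eta}{\sqrt2\,\sigma h}\Big).$$

Choosing first $h$ and then $\eta$ small proves (4.1).

*Computed weights.* For an index set $\mathcal A$ and $\ell>0$, let $\mathbf p(\mathcal A,\ell)$ equal $0$ on $\mathcal A$ and $f(\ell)$ elsewhere. Define

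$$\mathcal Z=\{\ell>0:\ c_j(\mathbf p(\mathcal A,\ell))=0\text{ for some }\mathcal A\text{ and some }j\in\mathcal A\}.$$

For each fixed $\ell$, Proposition 3.1 with $p_j=0$ and $h\downarrow0$ gives $\Pr(\ell\in\mathcal Z)=0$. By Fubini's theorem, $\mathcal Z$ is almost surely Lebesgue null.

We claim that $\|\tilde{\mathbf c}\|_1\notin\mathcal Z$ almost surely. Let $\bar{\mathbf y}$ be the projection of $\mathbf y$ onto the range of $\mathbf Y$. The pair $(\mathbf Y,\bar{\mathbf y})$ determines both $\mathcal Z$ and the Lipschitz function

$$\phi(\ell)=\min_{\|\mathbf c\|_1\le\ell}\|\bar{\mathbf y}-\mathbf{Yc}\|^2.$$

If $\tilde{\mathbf c}\ne\mathbf 0$, then $q^2+\phi(\|\tilde{\mathbf c}\|_1)=4\sigma^2$, since a strictly feasible vector could be shrunk. Given $\mathbf Y$, $\bar{\mathbf y}$ and $\mathbf x_N$, the variable $q^2$ is a scaled noncentral chi-square and has a density. It therefore avoids the null set $4\sigma^2-\phi(\mathcal Z)$ almost surely, which proves the claim.

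If $\tilde{\mathbf c}\ne\mathbf 0$ and $\varepsilon\downarrow0$, the penalties $\lambda\mathbf w$ tend to $\mathbf p(\operatorname{supp}\tilde{\mathbf c},\|\tilde{\mathbf c}\|_1)$. The claim and continuity give an almost surely positive random $\varepsilon_1$ with

$$\operatorname{supp}\tilde{\mathbf c}\subset\operatorname{supp}\mathbf c^*\quad\text{for all }\varepsilon\le\varepsilon_1.\tag{4.2}$$

This is trivial when $\tilde{\mathbf c}=\mathbf 0$. For $\varepsilon\le\varepsilon_1$, every undiscovered index thus has weight one. For $\varepsilon>\varepsilon_1$, every weight is at least $\omega=\varepsilon_1/(\|\tilde{\mathbf c}\|_\infty+\varepsilon_1)>0$. Hence $\Pr(\mathcal B_\eta)\le\Pr(\omega<\eta)$ for all $\varepsilon$, and a small $\eta$ gives (4.1). □

*Proof of Part (b):*

We use two bounds from [12, Theorem 5.39 and Corollary 5.35]. Here $t\ge0$, and $C_0,c_0>0$ are numerical constants.

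- An $m\times d$ matrix with independent rows uniform on the sphere of radius $\sqrt d$ has least singular value at least $\sqrt m-C_0\sqrt d-t$, except with probability at most $2e^{-c_0t^2}$.
- An $n\times k$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt k+t$, except with probability at most $2e^{-t^2/2}$.

Write $\mathbf Y_{\mathcal C}=\mathbf X_{\mathcal C}+\mathbf E_{\mathcal C}$ for the columns indexed by $\mathcal C$, in their original order. Let $\mathcal G$ be the event

$$\|\mathbf X_{\mathcal C}^T\mathbf u\|\ge\tfrac12\sqrt{m/d}\,\|\mathbf u\|\ \text{ for all }\mathbf u\in\mathcal S,\qquad\|\mathbf E_{\mathcal C}\|\le3\sigma,\qquad\|\mathbf e_N\|\le\tfrac54\sigma.$$

Take $t=\sqrt m/4$ in the first bound and $t=\sqrt n/5$ in the second. For large $\rho^*$ we have $n>m\ge576d$ and

$$\Pr(\mathcal G^c)\le e^{-\sqrt{md}}+4e^{-n/50}.\tag{4.3}$$

On $\mathcal G$, let $\mathbf u\in\mathcal S$ be a unit vector. The least-norm solution of $\mathbf X_{\mathcal C}\mathbf b=\mathbf u$ has $\|\mathbf b\|\le2\sqrt{d/m}\le1/12$. Thus

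$$\|\mathbf b\|_1\le2\sqrt d,\qquad\|\mathbf u-\mathbf Y_{\mathcal C}\mathbf b\|\le\sigma/4.\tag{4.4}$$

Below, the subscripts $\parallel$ and $\perp$ denote projections onto $\mathcal S$ and $\mathcal S^\perp$.

***Lemma 4.1:*** On $\mathcal G$, let $\mathbf r=\mathbf r^{\mathcal C}(\mathbf p)$, where $p_j\le\mu$ on $\mathcal C$ and $\mu>0$. If $\|\mathbf r\|\ge2\sigma$ or $\mu\ge\sigma^2/(2\sqrt d)$, then $\mathbf v=\mathbf r/\mu$ satisfies

$$\|\mathbf v\|\le4\sqrt d/\sigma,\qquad\|\mathbf v_\parallel\|\le3\sqrt d.\tag{4.5}$$

*[Proof]:* Write $\mathbf u^T\mathbf r=\mathbf b^T\mathbf Y_{\mathcal C}^T\mathbf r+(\mathbf u-\mathbf Y_{\mathcal C}\mathbf b)^T\mathbf r$. Then (4.4) and Lemma 2.1(b) give

$$\|\mathbf r_\parallel\|\le2\sqrt d\,\mu+\tfrac14\sigma\|\mathbf r\|,\tag{4.6}$$

$$\|\mathbf r\|^2\le(\mathbf x_N+\mathbf e_N)^T\mathbf r\le2\sqrt d\,\mu+\tfrac32\sigma\|\mathbf r\|.\tag{4.7}$$

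If $\|\mathbf r\|\ge2\sigma$, then (4.7) yields $\sigma\|\mathbf r\|\le4\sqrt d\,\mu$. Otherwise $\sigma\|\mathbf r\|<2\sigma^2\le4\sqrt d\,\mu$. Substituting into (4.6) completes the proof. □

***Lemma 4.2:*** Let $j\notin\mathcal C$, $j<N$. Suppose $\mathbf v$ satisfies (4.5) and is independent of $(\mathbf x_j,\mathbf e_j)$. Suppose also that its law is invariant under all orthogonal maps preserving $\mathcal S$. Then

$$\Pr(|\mathbf y_j^T\mathbf v|>1/4)\le\tfrac52\max\{e^{-2\alpha_1n},N^{-4}\}.$$

*[Proof]:* Let $\boldsymbol\theta$ be uniform on the unit sphere of a $k$-dimensional subspace with projector $\mathbf P$. Then

$$\mathbb Ee^{\mathbf a^T\boldsymbol\theta}\le e^{\|\mathbf{Pa}\|^2/(2k)}.\tag{4.8}$$

Indeed, the $2i$th moment of a coordinate of $\boldsymbol\theta$ is $(2i-1)!!/[k(k+2)\cdots(k+2i-2)]$, which is at most that of $\mathcal N(0,1/k)$.

Given their lengths, $\mathbf v_\parallel$ and $\mathbf v_\perp$ have independent uniform directions. Average over $\mathbf e_j$ and then over these directions. By (4.5) and (4.8),

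$$\mathbb Ee^{s\mathbf y_j^T\mathbf v}\le\exp\Big(\frac{8ds^2}n+\frac{8ds^2}{\sigma^2(n-d)}\Big)\,\mathbb Ee^{9s^2\|\mathbf x_{j,\parallel}\|^2/2}.$$

The first factor is at most $e^{Vs^2}$, where $V=16d/(\sigma^2n)$.

The second factor equals $\mathbb Ee^{3s\mathbf g^T\mathbf x_j}$, where $\mathbf g$ is an independent standard Gaussian vector in $\mathcal S$. Let $\mathbf x_j\in\mathcal S_k$, and let $\kappa_i$ be the cosines of the principal angles between $\mathcal S_k$ and $\mathcal S$. Assumption 3 gives $\sum_i\kappa_i^2/d_k\le(160\log N)^{-2}$. Apply (4.8) to $\mathbf x_j$ and integrate over $\mathbf g$. For $|s|\le32\log N$, the result is at most

$$\prod_i\Big(1-\frac{9s^2\kappa_i^2}{d_k}\Big)^{-1/2}\le\Big(1-\frac9{25}\Big)^{-1/2}=\frac54.$$

With $s=\min\{1/(8V),32\log N\}$, Markov's inequality bounds the required probability by $\frac52e^{Vs^2-s/4}\le\frac52e^{-s/8}$. Finally, $1/(64V)=2\alpha_1n$. □

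We now run both steps of the algorithm on the cluster $\mathcal C$ alone. On $\mathcal G$ we have $\|\mathbf y\|\ge1-\frac54\sigma>2\sigma$. Also, (4.4) with $\mathbf u=\mathbf x_N$ gives a vector with $\ell_1$-norm at most $2\sqrt d$ and residual norm at most $\frac32\sigma$. By Lemma 2.1(c), the restricted first step returns $\hat{\mathbf c}=\mathbf c^{\mathcal C}(\mu\mathbf 1)$, with residual norm $2\sigma$ and $0<\|\hat{\mathbf c}\|_1\le2\sqrt d$.

Compute $\hat\lambda$ and $\hat{\mathbf w}$ from $\hat{\mathbf c}$ by (1.2). Then $\hat\lambda\ge0.707\sigma/(2\sqrt d)\ge\sigma^2/(2\sqrt d)$. On $\mathcal G$ put

$$\mathbf v_1=\mathbf r^{\mathcal C}(\mu\mathbf 1)/\mu,\qquad\mathbf v_2=\mathbf r^{\mathcal C}(\hat\lambda\hat{\mathbf w})/\hat\lambda,$$

and set both to zero off $\mathcal G$. They satisfy (4.5) by Lemma 4.1, and they are independent of the other clusters.

Apply an orthogonal map $\mathbf Q$ preserving $\mathcal S$ to all signal and noise vectors indexed by $\mathcal C\cup\{N\}$. This preserves their joint law, their inner products and $\mathcal G$. It therefore leaves $\mu,\hat\lambda,\hat{\mathbf w}$ unchanged and sends $\mathbf v_i$ to $\mathbf{Qv}_i$. So Lemma 4.2 applies to both vectors.

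By (4.3) and a union bound, $\mathcal G$ holds and $|\mathbf y_j^T\mathbf v_i|\le1/4$ for $i=1,2$ and all columns $j\notin\mathcal C$, except with probability at most

$$e^{-\sqrt{md}}+5N\max\{e^{-2\alpha_1n},N^{-4}\}.\tag{4.9}$$

On this event, Lemma 2.1(a) applied to $\mathbf v_1$ gives $\mathbf c(\mu\mathbf 1)=\hat{\mathbf c}$, and Lemma 2.1(c) gives $\tilde{\mathbf c}=\hat{\mathbf c}$. The full algorithm therefore uses $\hat\lambda$ and $\hat{\mathbf w}$, with weight one outside $\mathcal C$. Lemma 2.1(a) applied to $\mathbf v_2$ now gives $\mathcal F=\emptyset$.

If $2Ne^{-\alpha_1n}>1$, then (3.3) is trivial. Otherwise $5Ne^{-2\alpha_1n}\le(2Ne^{-\alpha_1n})^2\le2Ne^{-\alpha_1n}$, so (4.9) is at most $\delta$.

For prescribed weights, use only $\mathbf v_2=\mathbf r^{\mathcal C}(\lambda\mathbf w)/\lambda$. The test in Lemma 2.1(a) is passed because $|\mathbf y_j^T\mathbf v_2|\le1/4\le w_j$ outside $\mathcal C$. □

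*Proof of Part (c):*

The required probability is $\Pr(|\mathcal F|\le k_f)-\Pr(\mathcal E)$. Apply (3.2) and (3.3). □

## V. CONCLUSION

The recovery rates of [1] follow from testing omitted columns against a restricted residual. Running both steps on one cluster also removes the dependence between the weights and the other clusters.

One question is left open. For the unweighted method, [3] obtains guarantees uniform in small $\sigma$ under the extra hypothesis $n\gtrsim d\log^2N$. We have not determined whether this extends to the reweighted method when the constants may depend on $\varepsilon$.

## APPENDIX

Each example violates $\Pr(|\mathcal F|\le k_f)\ge1-\delta'$ under a stronger reading of [1]. The constants $K$ and $\rho^*$ and the upper bound on $\sigma$ are arbitrary but fixed.

### A. The Exponents Must Depend on the Noise Level

Consider the algorithm (1.1)–(1.3). Take $d$ large, $m=d^3$ and $\mathcal C=\{1,\dots,m\}$. Put all other signals on a line orthogonal to $\mathcal S$, so Assumption 3 holds for small $\sigma$. Write $\mathbf e_j=\sigma\mathbf g_j$. Let $\mathcal H$ be the event that $\mathcal G$ and the following conditions hold. It does not depend on $\sigma$.

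1. $\|\mathbf x_N-2\mathbf x_1-2\mathbf x_2\|\le4/d$, and $|\mathbf x_j^T\mathbf x_N|\le1/4+1/d$ for $j=1,2$.
2. $|\mathbf x_j^T\mathbf x_N|\le1/8$ for $3\le j\le m$.
3. $\|(\mathbf g_N-\sum_{j\le m}b_j\mathbf g_j)_\perp\|^2\ge0.8(1+\|\mathbf b\|^2)$ for all $\mathbf b$.

Condition 1 holds if $\mathbf x_1,\mathbf x_2$ are within $1/d$ of two chosen unit vectors of $\mathcal S$ with sum $\mathbf x_N/2$. This has probability at least $(3d)^{-2d}$. Condition 2 holds independently, with probability tending to one as $d\to\infty$. For fixed $d$, condition 3 holds with probability tending to one as $n\to\infty$. By (4.3), we can fix $d$ so that $\Pr(\mathcal H)\ge4e^{-d^2}$ for all large $N$ and all $n>N$.

On $\mathcal H$, let $\mathbf b$ minimize $\|\mathbf b\|_1$ subject to $\mathbf X_{\mathcal C}\mathbf b=\mathbf x_N$. Condition 1 and (4.4) give $\|\mathbf b\|_1\le4+8/\sqrt d$, while

$$1=\mathbf x_N^T\mathbf X_{\mathcal C}\mathbf b\le\tfrac18\|\mathbf b\|_1+\big(\tfrac18+\tfrac1d\big)(|b_1|+|b_2|).$$

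Thus $|b_1|+|b_2|\ge3$ and $\|\mathbf b\|^2\ge4.5$.

Fix $n,N$ and let $\sigma\downarrow0$. On $\mathcal H$, the bounded ratio $\mu/\sigma$ tends to zero. Otherwise, along a sequence, $\mu/\sigma\to\nu>0$, $\hat{\mathbf c}\to\mathbf b$ and $\mathbf r^{\mathcal C}(\mu\mathbf 1)/\sigma\to\mathbf z$. Then $\mathbf X_{\mathcal C}\mathbf b=\mathbf x_N$, and (2.2) gives $\mathbf X_{\mathcal C}^T\mathbf z/\nu\in\partial\|\mathbf b\|_1$. So $\mathbf b$ is a minimizer as above, and condition 3 gives the contradiction $4=\|\mathbf z\|^2\ge4.4$.

Hence $\|\mathbf v_1\|\to\infty$ on $\mathcal H$, while $\mathbf v_{1,\parallel}$ and $\mathbf e_j^T\mathbf v_1$ stay bounded by (4.5). Given $\mathcal H$, the direction of $\mathbf v_{1,\perp}$ is uniform. So $|\mathbf y_j^T\mathbf v_1|\to\infty$ in probability on $\mathcal H$ for each column $j\notin\mathcal C$. By Lemma 2.1(a) and (c), for small $\sigma$ the support of $\tilde{\mathbf c}$ leaves $\mathcal C$ with probability at least $3e^{-d^2}$. By (4.2), $\Pr(\mathcal F\ne\emptyset)\ge2e^{-d^2}$ for small $\varepsilon$.

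On the other hand, $w_{f_1}=1$ has positive probability. It occurs when $\mathbf Y$ is nearly orthonormal and $\mathbf y$ is close to $\mathbf y_1$. For such weights and $k_f=0$, we have $\delta'\to e^{-d^2}$ as $N\to\infty$ if $\alpha_0,\alpha_1>0$ depend only on $d$. The bound therefore fails, however large $n$ is.

### B. The Exponents Must Depend on the Dimension

Take orthogonal subspaces $\mathcal S,\mathcal S'$ of dimension $d$, each with $\rho d$ points, where $\rho\ge\rho^*$ is a fixed integer. Set $n=4N$ and $\sigma=1/\log N$. Prescribe unit weights and $\lambda=\sigma/\sqrt d$. The assumptions hold for large $d$.

Let $\mathbf r=\mathbf r^{\mathcal C}(\lambda\mathbf 1)$. With probability tending to one as $d\to\infty$,

$$\|\mathbf r_\perp\|\ge\operatorname{dist}(\mathbf e_N,\ \mathcal S+\operatorname{range}\mathbf E_{\mathcal C})\ge\sigma/2.$$

The direction of $\mathbf r_\perp$ is uniform. So its projection onto $\mathcal S'$ has norm at least $\sigma/(4\sqrt{8\rho})$, again with probability tending to one. Given such an $\mathbf r$, the $\rho d$ products $\mathbf y_j^T\mathbf r$ from the second cluster are independent. Each exceeds $\lambda$ with probability bounded away from zero.

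By Lemma 2.1(a), $\Pr(\mathcal F=\emptyset)\to0$. Yet $\delta'\to0$ if $\alpha_0,\alpha_1$ are at least a fixed positive multiple of $\sigma^2$.

### C. Arbitrary Prescribed Weights Are Not Allowed

Let $\mathbf a_1,\dots,\mathbf a_M$ be orthonormal, and let $\mathcal S$ be spanned by $\mathbf s=M^{-1/2}\sum_i\mathbf a_i$. Put $\lceil\rho^*\rceil+1$ points on $\mathcal S$ and on each line $\mathbb R\mathbf a_i$. All affinities are at most $M^{-1/2}$, so the assumptions hold for large $M$ and small $\sigma$.

Give weight $1/M$ to one point on each of the first $M-1$ lines, and weight one to all other points. Take $\lambda=1/(2\sqrt M)$ and $k_f=M-1$, so that $w_{f_{k_f+1}}=1$.

Without noise and with $\mathbf y=\mathbf s$, the residual

$$\mathbf r=\lambda\Big(\mathbf a_M+\frac1M\sum_{i<M}\mathbf a_i\Big)$$

satisfies (2.2), with $|\mathbf s^T\mathbf r|<\lambda$. All minimizers share this residual. They therefore vanish on $\mathcal C$ and use all $M$ incorrect lines. The case $\mathbf y=-\mathbf s$ is symmetric.

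The problem depends only on the Gram matrix of the data, and limits of minimizers are minimizers. Hence, for a small $\sigma$ independent of $n$, we have $|\mathcal F|\ge M$ whenever all $\|\mathbf e_j\|\le2\sigma$. As $n\to\infty$, $\Pr(|\mathcal F|\le k_f)\to0$. However, $1-\delta'$ has a positive limit for any $\alpha_0,\alpha_1>0$ independent of $n$.
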